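\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=22mm]{geometry}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Op}{O_{\mathrm p}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\parrow}{\stackrel{\mathrm p}{\rightarrow}}
\newcommand{\darrow}{\stackrel{\mathrm d}{\rightarrow}}
\newcommand{\var}{\mathrm{Var}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Optimal estimation and testing of tail equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The measure of tail equivalence of Koike, Kato and Yoshiba (2024) expresses in one number how the tails of two copulas differ. Their central limit theorem for it requires known margins, independent samples and finite positive tail order parameters. We construct a rank-based estimator whose bias depends on the two tails only through their ratio, and prove a studentized central limit theorem without these three requirements. If the ratio follows a power law up to a relative error of order $u^\beta$, the estimator attains the rate $n^{-\beta/(2\beta+\kappa)+o(1)}$, where $\kappa$ is the larger tail order, although neither tail order has a uniformly consistent estimator in this model. We prove that this rate is minimax, that it is also the smallest difference in tail orders that can be resolved, and we determine the price of not knowing $\beta$. Finally, for copulas with vanishing tail dependence coefficients, we give an explicit one-sided rank test of tail equivalence that attains the asymptotic minimax separation, including the constant.
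\end{abstract}

\section{Introduction}\label{sec:intro}

Risk managers often ask whether two portfolios, two periods, or the two tails of one portfolio carry the same risk of joint extremes. Tests built on tail copulas answer this question under tail dependence; see \cite{BD}, \cite{BS} and \cite{CEL}. They do not separate copulas whose \emph{tail dependence coefficient} (TDC) vanishes. For such copulas the relevant information lies in the tail expansion of \cite{HJ}.

Let $C_1$ and $C_2$ be copulas of dimension $d\ge2$ with diagonals $F_l(u)=C_l(u,\dots,u)$. The copula $C_l$ has \emph{tail order} $\kappa_l\ge1$ if $F_l(u)=u^{\kappa_l}\ell_l(u)$ with $\ell_l$ slowly varying at $0$. The limit $\lambda_l=\ell_l(0+)$, if it exists, is the \emph{tail order parameter}. Put $\alpha(u)=\log\{F_2(u)/F_1(u)\}$, a function introduced by \cite{KYE} for a copula and its survival copula. \cite{KKY}, KKY hereafter, define the \emph{measure of tail equivalence}
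\[
\xi_w=\lim_{u,v\downarrow0}\left\{(1-w)\,h_1\left(\frac{\alpha(u)}{\log(1/u)}\right)+w\,h_2(\alpha(v))\right\},\qquad w\in[0,1].
\]
Here we take $h_1,h_2$ to be continuous, odd and non-decreasing with $h_l(\infty)=1$. Suppose that $\Delta=\lim_{u\downarrow0}\alpha(u)/\log(1/u)$ exists, and that $\theta=\lim_{u\downarrow0}\alpha(u)$ exists when $\Delta=0$. Then
\begin{equation}\label{eq:xi}
\xi_w=\begin{cases}\Psi_0(\theta):=w\,h_2(\theta),&\text{if }\Delta=0,\\
\Psi_1(\Delta):=(1-w)\,h_1(\Delta)+w\operatorname{sign}(\Delta),&\text{if }\Delta\ne0.\end{cases}
\end{equation}
We have $\Delta=\kappa_1-\kappa_2$ if the tail orders exist, and $\theta=\log(\lambda_2/\lambda_1)$ if $\lambda_1,\lambda_2\in(0,\infty)$. By \emph{tail equivalence} we mean $\Delta=\theta=0$, that is, $F_2(u)/F_1(u)\to1$.

The main inferential result of KKY is their Theorem~5. It states asymptotic normality of $(1-w)h_1(\hat\kappa_1-\hat\kappa_2)+wh_2(\hat\alpha(v_n))$, where $\hat\alpha$ is an empirical version of $\alpha$. The margins must be known and the samples independent. Both $\lambda_l$ must lie in $(0,\infty)$, which excludes Gaussian copulas with non-zero correlation and the skew normal copulas of their simulations. The function $h_2$ must be eventually constant. A limit theorem for $\hat\kappa_1-\hat\kappa_2$ is assumed, and for $0<w<1$ one of the two terms must dominate the other. Optimality is not considered.

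Our starting point is that $\xi_w$ depends only on the ratio $F_2/F_1$, so a factor common to the two tails should cause no bias. We estimate $\Delta$ and $\theta$ by linear functionals of a rank-based $\hat\alpha$, in which such a factor cancels exactly. This leads to the following results.
\begin{enumerate}[label=(\roman*)]
\item A studentized central limit theorem holds with unknown margins, dependent samples and no restriction on $\lambda_1,\lambda_2$ (Theorem~\ref{thm:clt}). For unequal tail orders it needs no assumption on the copulas beyond the existence of these orders. For equal tail orders it needs a finite $\theta$ and two non-degeneracy conditions.
\item Under a second-order bound on the ratio alone, we obtain the minimax rate for $\xi_w$, the smallest $|\Delta|$ that can be told from zero, and the optimal adaptive rate (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The rates are polynomial even where the Hill estimators used by KKY have logarithmic bias.
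\item For vanishing TDC, we find the exact asymptotic minimax separation for the one-sided test of tail equivalence, and a rank test that attains it (Theorem~\ref{thm:test}).
\end{enumerate}

Several of our tools have precedents. Rank-based inference under vanishing TDC is developed by \cite{DDFH} and \cite{LEV} for one bivariate copula, under a second-order condition on that copula. The latter authors also use integration to weaken regularity conditions. \cite{DPS} test equality of univariate tails from dependent samples, and \cite{EHZ} impose a rate condition on ratios of asymptotically proportional tails. For a single tail index, the minimax rate is due to \cite{HW}, sharp risk bounds to \cite{Drees}, and the $\log\log n$ price of adaptation to \cite{CK}, whose estimator is also a difference of logarithms of counts. These optimality results assume that the tail itself is close to a power law, which we do not. Our test follows the hardest-pair approach of \cite{Donoho} and \cite{AK}; see \cite{SW} for bias-aware inference on one tail index. \cite{Siburg} refines the comparison of tails beyond the diagonal, but does not treat estimation.

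Section~\ref{sec:est} defines the estimator and gives a distribution-free error bound. Section~\ref{sec:inf} contains results (i)--(iii), and Section~\ref{sec:conc} discusses their limits. All proofs and examples are in the Appendix.

\section{The proposed estimator}\label{sec:est}

The following sampling scheme is assumed throughout.
\begin{enumerate}[label=(B.\arabic*)]
\item\label{B1} The vectors $(\mathbf X_i^{(1)},\mathbf X_i^{(2)})\in\mathbb R^d\times\mathbb R^d$, $i=1,\dots,n$, are iid with continuous margins and a $2d$-dimensional copula $C$. The copula of $\mathbf X_i^{(l)}$ is $C_l$, and $F_l(u)>0$ for $u>0$.
\end{enumerate}
The two samples may be dependent. For instance, $\mathbf X_i^{(2)}=-\mathbf X_i^{(1)}$ gives the problem of tail symmetry.

Let $\bU_i^{(l)}=(U_{i1}^{(l)},\dots,U_{id}^{(l)})\sim C_l$ be the probability integral transform of $\mathbf X_i^{(l)}$, and let $n\hat U_{ij}^{(l)}$ be the rank of $X_{ij}^{(l)}$ among $X_{1j}^{(l)},\dots,X_{nj}^{(l)}$. Write $M_i^{(l)}=\max_jU_{ij}^{(l)}$ and $\hat M_i^{(l)}=\max_j\hat U_{ij}^{(l)}$, and let $J_i^{(l)}$ and $\hat J_i^{(l)}$ be the smallest indices attaining these maxima. Put
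\[
\hat N_l(u)=\sum_{i=1}^n\id(\hat M_i^{(l)}\le u),\quad \hat\alpha(u)=\log\frac{\hat N_2(u)}{\hat N_1(u)},\quad F_*=F_1\wedge F_2,\quad \hat N_*=\hat N_1\wedge\hat N_2 .
\]
Any statistic below is set to zero when it is undefined. With $p=\id(\Delta\ne0)$, $\vartheta_0=\theta$ and $\vartheta_1=\Delta$, formula \eqref{eq:xi} reads $\xi_w=\Psi_p(\vartheta_p)$.

\begin{Definition}\label{def:est}
Let $W_0=\frac12\id_{[0,2)}$ and $W_1=\id_{[0,1)}-\id_{[1,2)}$. For $\nu=0,1$ and $0<v\le e^{-2}$, put
\[
T_\nu(v)=\int_0^2W_\nu(s)\,\alpha(ve^s)\dd s,\qquad \hat T_\nu(v)=\int_0^2W_\nu(s)\,\hat\alpha(ve^s)\dd s .
\]
Given a threshold $\hat v$ and a tolerance $\hat\tau$, both possibly random, the proposed estimator is
\[
\tilde\xi_w=\Psi_{\hat p}\bigl(\hat T_{\hat p}(\hat v)\bigr),\qquad\text{where }\hat p=\id\bigl(|\hat T_1(\hat v)|>\hat\tau\bigr).
\]
\end{Definition}

If $\alpha(u)=\Delta\log(1/u)+\theta$ exactly, then $T_1=\Delta$, and $T_0=\theta$ when $\Delta=0$. Averaging over $\log u$ also controls the error caused by ranks, without any smoothness or regular variation.

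\begin{Theorem}\label{thm:dev}
Let $x\ge1$, $0<t\le1/120$ and $m=nF_*(t)\ge48x$. For every copula $C$, the following hold simultaneously with probability at least $1-4(d+1)e^{-x}$:
\begin{enumerate}[label=(\alph*)]
\item $\hat N_*(t/2)\le m+\sqrt{3xm}$ and $\hat N_*(2t)\ge m-\sqrt{3xm}$;
\item $|\hat T_\nu(v)-T_\nu(v)|\le84\sqrt{x/m}$ for $\nu=0,1$ and all $v\in[2t,8t]$.
\end{enumerate}
\end{Theorem}

\section{Statistical inference}\label{sec:inf}

\subsection{Asymptotic normality}

In this subsection $C$ is fixed. Define $b_\nu(v)=\sup_{u\le2v}|T_\nu(u)-\vartheta_\nu|$. Let $b=b_1$ if $\Delta\neq0$ and $b=b_0+b_1$ if $\Delta=0$. We assume the following.
\begin{enumerate}[label=(B.\arabic*),start=2]
\item\label{B2} The tail orders $\kappa_1,\kappa_2$ exist. If they are equal, then $\theta$ exists and is finite.
\item\label{B3} For some $v_n\to0$, we have $m_n:=nF_*(v_n)\to\infty$ and $\sqrt{m_n}\,b(v_n)\to0$. Moreover, $\hat v/v_n\parrow1$, $\hat\tau\parrow0$ and $\sqrt{m_n}\,\hat\tau\parrow\infty$.
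\end{enumerate}
Since $T_1(u)=\int_0^1\{\alpha(ue^s)-\alpha(ue^{s+1})\}\dd s$, condition \ref{B2} implies $b(0+)=0$. Hence \ref{B3} can always be met, and restricts only the tuning.

We use a plug-in standard error in the manner of \cite{GGR}. Put $\hat\omega_{\nu}^{(l)}(u)=W_\nu(\log(u/\hat v))/\{u\hat N_l(u)\}$ and
\begin{equation}\label{eq:Z}
\hat Z_{\nu,i}^{(l)}=\int_{\hat M_i^{(l)}}^1\hat\omega_\nu^{(l)}(u)\dd u-\frac1n\sum_{k=1}^n\hat\omega_\nu^{(l)}(\hat M_k^{(l)})\,\id\Bigl(\hat U^{(l)}_{i\hat J_k^{(l)}}\le\hat M_k^{(l)}\Bigr),
\end{equation}
and let $\hat s_\nu^2=\sum_{i=1}^n(\hat Z_{\nu,i}^{(2)}-\hat Z_{\nu,i}^{(1)})^2$.

\begin{Theorem}\label{thm:clt}
Assume \ref{B1}--\ref{B3}. If $\kappa_1=\kappa_2$, assume also that
\begin{enumerate}[label=(B.\arabic*),start=4]
\item\label{B4} $\lim_{\delta\downarrow0}\limsup_{u\downarrow0}u^{-1}\Pb(M_1^{(l)}\le u,\ M_1^{(l)}-\tilde M_1^{(l)}\le\delta u)=0$ for $l=1,2$, where $\tilde M_1^{(l)}$ is the second largest coordinate of $\bU_1^{(l)}$; and
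\item\label{B5} $1/(m_n\hat s_0^2)=\Op(1)$.
\end{enumerate}
Then $\Pb(\hat p=p)\to1$, $m_n\hat s_p^2=\Op(1)$ and $\{\hat T_p(\hat v)-\vartheta_p\}/\hat s_p\darrow\mathcal N(0,1)$. If $\Psi_p$ is differentiable at $\vartheta_p$, then
\begin{equation}\label{eq:clt}
\frac{\tilde\xi_w-\xi_w}{\hat s_{\hat p}}\darrow\mathcal N\bigl(0,\Psi_p'(\vartheta_p)^2\bigr).
\end{equation}
If $\kappa_1\ne\kappa_2$, then, with $\kappa_+=\kappa_1\vee\kappa_2$,
\begin{equation}\label{eq:V}
m_n\hat s_1^2\parrow\int_0^2\!\!\int_0^2W_1(s)W_1(t)\,e^{-\kappa_+(s\vee t)}\dd s\dd t>0 .
\end{equation}
If the margins are known, one may use $U_{ij}^{(l)}$ for $\hat U_{ij}^{(l)}$ and drop the sum in \eqref{eq:Z}. The conclusions then hold without \ref{B4}.
\end{Theorem}

In particular, the interval with end points $\Psi_{\hat p}(\hat T_{\hat p}(\hat v)\pm\Phi^{-1}(1-a/2)\hat s_{\hat p})$ has asymptotic coverage at least $1-a$, where $\Phi$ is the standard normal cdf.

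\begin{Remark}\label{rem:cond}
Condition \ref{B4} is automatic if $F_l(u)/u\to0$. By the portmanteau theorem, it also holds if $u^{-1}\Pb(\bU_1^{(l)}/u\in\cdot)$ converges weakly on $[0,1]^d$ to a measure with a density. Condition \ref{B5} excludes degenerate designs such as two identical samples. Given the other assumptions, it holds in each of the following cases, where $H(u)=\Pb(M_1^{(1)}\vee M_1^{(2)}\le u)$.
\begin{enumerate}[label=(\alph*)]
\item Known margins are used or $F_1(u)/u\to0$; and $\theta\ne0$ or $\limsup_{u\downarrow0}H(u)/F_1(u)<1$. The last inequality holds for independent samples and for tail symmetry.
\item The samples are independent and $F_1(u)/u\to\lambda_1\in(0,1)$.
\end{enumerate}
\end{Remark}

\begin{Remark}
In the setting of Theorem~5 of KKY, \ref{B2} and \ref{B5} hold and \ref{B4} is not needed. Their assumptions on $\hat\kappa_l$ and on the saturation of $h_2$ disappear. So does their division into two regimes, one of which they leave open for $\kappa_1\ne\kappa_2$. Our \ref{B3} takes the place of their bias condition (A.12). The latter bounds an absolute error where a relative one is required; see Appendix~\ref{app:ex}.
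\end{Remark}

\subsection{Optimal rates}

Fix $u_0\in(0,1/(2d)]$. For $\beta,L>0$, let $\mathcal P(\beta,L)$ be the set of copulas $C$ as in \ref{B1} such that, for some $\Delta,\theta\in\mathbb R$,
\begin{equation}\label{eq:class}
|\alpha(u)-\Delta\log(1/u)-\theta|\le Lu^\beta,\qquad0<u\le u_0 .
\end{equation}
Nothing is required of $F_1$ or $F_2$ separately. For real $n\ge L^{-2}$, define $t_n$ and $r_n$, which depend on $C$, by
\[
nF_*(t_n)L^2t_n^{2\beta}=1,\qquad r_n=Lt_n^\beta=\{nF_*(t_n)\}^{-1/2}.
\]
If the tail orders exist, then $r_n=n^{-\beta/(2\beta+\kappa_+)+o(1)}$.

When $(\beta,L)$ is known, we estimate $t_n$ by $\hat t=\inf\{u:\hat N_*(u)L^2u^{2\beta}\ge1\}$. Otherwise we use the method of \cite{GL}. Given $x\ge1$, let $\mathcal T$ be the set of $t=2^{-j}$, $7\le j\le\log_2n$, with $\hat N_*(t/2)>60x$. For $t\in\mathcal T$, put $\hat\sigma(t)=94\{x/\hat N_*(t/2)\}^{1/2}$ and
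\[
\hat B_\nu(t)=\max_{t'\in\mathcal T,\,t'\le t}\bigl\{|\hat T_\nu(2t)-\hat T_\nu(2t')|-\hat\sigma(t)-\hat\sigma(t')\bigr\}_+ .
\]
Let $\check T_\nu$ be the value of $\hat T_\nu(2t)$ at a minimizer of $\hat B_\nu+\hat\sigma$ over $\mathcal T$.

\begin{Theorem}\label{thm:upper}
Let $h_1$ and $h_2$ be Lipschitz with constant $K_h$, and let $x\ge1$.
\begin{enumerate}[label=(\Roman*)]
\item Put $A=84+2\cdot60^\beta$, $\hat v=4\hat t$ and $\hat\tau=2^\beta A\sqrt x\,L\hat t^\beta$. There is a constant $K_\beta$, depending only on $\beta$, such that
\[
\Pb\bigl(|\tilde\xi_w-\xi_w|>K_hA\sqrt x\,r_n\bigr)\le4(d+1)e^{-x}
\]
for all $n$ and $C\in\mathcal P(\beta,L)$ with $t_n\le u_0/120$, $K_\beta\sqrt x\,r_n\le1$ and $|\Delta|\notin(0,K_\beta\sqrt x\,r_n]$.
\item For every $C$ and $\nu$ for which $\vartheta_\nu$ is finite, with probability at least $1-4(d+1)e^{-x}\log_2n$,
\begin{equation}\label{eq:oracle}
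|\check T_\nu-\vartheta_\nu|\le\inf\left\{5b_\nu(8u)+326\sqrt{\frac{x}{nF_*(u)}}\ :\ u\le2^{-10},\ nF_*(u)\ge81x\right\}.
\end{equation}
Let $\check\xi_w$ be as in Definition~\ref{def:est}, with $\check T_\nu$ for $\hat T_\nu(\hat v)$, $x=2\log\log n$ and $\hat\tau=e^{-\sqrt{\log n}}$. Then $\check\xi_w-\xi_w=\Op(r_{n/\log\log n})$ for all $\beta,L>0$ and every $C\in\mathcal P(\beta,L)$ whose tail orders exist.
\end{enumerate}
\end{Theorem}

The rate, the excluded range of $\Delta$ and the factor $\log\log n$ are all of the best possible order. To state this, call a function $F$ on $(0,u_0]$ \emph{regular} if $F(0+)=0$, it has a continuous derivative $f>0$ with $\sup f<1$, and $uf(u)/F(u)$ has a limit in $[1,\infty)$ as $u\downarrow0$.

\begin{Theorem}\label{thm:lower}
Let $F_1,F_2$ be regular and satisfy \eqref{eq:class} with $L/2$ in place of $L$. There exist $\delta>0$ and a copula $C^\circ$ with these diagonals on $(0,u_0]$ such that (I) and (II) hold for all large $n$ and every estimator $\xi_n^*$.
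\begin{enumerate}[label=(\Roman*)]
\item If $\Psi_p'(\vartheta_p)>0$, there is $C'\in\mathcal P(\beta,L)$, with the same $r_n$ and $p$ as $C^\circ$, such that $|\xi_n^*-\xi_w|\ge\delta\Psi_p'(\vartheta_p)r_n/4$ with probability at least $1/3$ under $C^\circ$ or under $C'$. Here $\Psi_p'(\vartheta_p)$ is evaluated at $C^\circ$.
\item If $\Delta=0$, there is $C'\in\mathcal P(\beta,L)$, with the same $r_n$ and with $|\Delta|=\delta r_n$, such that $|\xi_n^*-\xi_w|\ge w\{1-|h_2(\theta)|\}/2$ with probability at least $1/3$ under $C^\circ$ or under $C'$. Here $\theta$ is that of $C^\circ$.
\item Let $\kappa\ge1$, $0<\beta_-<\beta_+$ and $wh_2'(0)>0$. Let $\mathcal P_\kappa(\beta,L)$ consist of the $C\in\mathcal P(\beta,L)$ with $\Delta=0$ and $F_*(u)\ge u^\kappa/4$ on $(0,u_0]$. For some $\delta'>0$, all estimators satisfy
\[
\liminf_{n\to\infty}\sup_{\beta\in[\beta_-,\beta_+]}\ \sup_{C\in\mathcal P_\kappa(\beta,L)}\Pb\left(|\xi_n^*-\xi_w|>\delta'\Bigl(\frac{\log\log n}{n}\Bigr)^{\beta/(2\beta+\kappa)}\right)\ge\frac12 .
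\]
\end{enumerate}
These bounds hold even if the margins are known and the samples are independent.
\end{Theorem}

\begin{Remark}\label{rem:single}
The individual tail orders have no uniformly consistent estimator in this model. They can both be raised by a fixed amount without changing $\alpha$ on $(0,u_0]$ or $r_n$, and with a change in the law of the data that vanishes in total variation; see Appendix~\ref{app:lower}.
\end{Remark}

\subsection{An optimal test of tail equivalence}

Let $G$ be positive, continuous and non-decreasing on $(0,u_0]$, and regularly varying at $0$ with index $\kappa$. Assume $G(u)/u\to0$. For $\theta\in\mathbb R$, let $\mathcal Q(\theta)$ be the set of all copulas $C$ with
\[
\frac{F_1(u)+F_2(u)}2=G(u)\quad\text{and}\quad|\alpha(u)-\theta|\le Lu^\beta,\qquad0<u\le u_0 .
\]
On $\mathcal Q(\theta)$ we have $\xi_w=wh_2(\theta)$, and $\mathcal Q(0)$ consists of tail equivalent pairs. We test $\theta\le0$ against $\theta\ge\rho$ with error probabilities $a_0,a_1\in(0,1/2)$, and seek the smallest feasible $\rho$.

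Put $z_j=\Phi^{-1}(1-a_j)$ and $z=z_0+z_1$. Define $c(\kappa)$, $v_n$ and $\rho_n$ by
\[
c(\kappa)=\frac{z^2\kappa^2(\kappa+2\beta)}{4\beta^2(\kappa+\beta)},\qquad nG(v_n)L^2v_n^{2\beta}=c(\kappa),\qquad\rho_n=\frac{2(\kappa+\beta)}{\kappa}Lv_n^\beta .
\]
The test uses neither $G$ nor $\kappa$. With $\bar N=(\hat N_1+\hat N_2)/2$, let
\[
\bar t=\inf\{u:\bar N(u)L^2u^{2\beta}\ge1\},\qquad\hat\kappa=1\vee\log\frac{\bar N(e\bar t)}{\bar N(\bar t)},\qquad\bar v=\bar t\,c(\hat\kappa)^{1/(\hat\kappa+2\beta)},
\]
and $Y_i^{(l)}=\{1-(\hat M_i^{(l)}/\bar v)^\beta\}_+$. We reject when
\begin{equation}\label{eq:test}
\frac{\sum_i(Y_i^{(2)}-Y_i^{(1)})}{\bigl\{\sum_{l}\sum_i(Y_i^{(l)})^2\bigr\}^{1/2}}>z_0+\frac{z\hat\kappa}{4\beta}.
\end{equation}

\begin{Theorem}\label{thm:test}
\begin{enumerate}[label=(\Roman*)]
\item The test \eqref{eq:test} satisfies
\[
\limsup_{n\to\infty}\sup_{\theta\le0}\sup_{C\in\mathcal Q(\theta)}\Pb(\text{reject})\le a_0,\qquad\limsup_{n\to\infty}\sup_{\theta\ge\rho_n}\sup_{C\in\mathcal Q(\theta)}\Pb(\text{accept})\le a_1 .
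\]
\item Let $G$ be regular and $\epsilon\in(0,1)$. Every test with $\limsup_n\sup_{C\in\mathcal Q(0)}\Pb(\text{reject})\le a_0$ satisfies
\[
\liminf_{n\to\infty}\sup_{C\in\mathcal Q((1-\epsilon)\rho_n)}\Pb(\text{accept})>a_1,
\]
even if the margins are known and the samples are independent.
\end{enumerate}
\end{Theorem}

Thus unknown margins, unknown dependence between the samples and an unknown $G$ do not affect even the constant of the minimax separation.

\section{Concluding remarks}\label{sec:conc}

The bias in inference on $\xi_w$ is governed by the ratio of the two tails, and the variance by the lighter tail. Comparing two tails can therefore be much easier than estimating either one.

Our results have some limits. The observations are iid. The constants in Theorems~\ref{thm:dev} and~\ref{thm:upper} are not tuned for practice. For tail dependent copulas that violate \ref{B4}, we obtain the rate of the rank-based estimator but not its limit law. The exact constant in Theorem~\ref{thm:test} concerns the one-sided problem with vanishing TDC and given $(\beta,L)$. Running \eqref{eq:test} in both directions at level $a_0/2$ gives a valid two-sided test, whose constant we do not claim to be optimal.

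\appendix
\section{Proofs and examples}

We omit the index $l$ when only one sample is involved. Let $N(u)=\sum_i\id(M_i\le u)$, and let $\Gamma_j$ be the empirical cdf of $U_{1j},\dots,U_{nj}$, so that $\hat U_{ij}=\Gamma_j(U_{ij})$. Recall that $F(u)\le u$ and that $F$ is $d$-Lipschitz. The letter $K$ denotes positive constants that do not depend on $n$ or on the auxiliary parameter $\delta$.

\subsection{Proof of Theorem~\ref{thm:dev}}

For a uniform empirical cdf $\Gamma$, the process $\Gamma(u)/u$ is a reverse martingale. Doob's inequality and the Chernoff bound give
\[
\Pb\Bigl(\sup_{a\le u\le1}|\Gamma(u)/u-1|>\epsilon\Bigr)\le2e^{-na\epsilon^2/3},\qquad a,\epsilon\in(0,1);
\]
see \citet[Chapter~10]{ShW}. For each sample put $\epsilon=\{3x/(nF(t))\}^{1/2}$ and $\eta=\{3x/(nt)\}^{1/2}$, so that $\eta\le\epsilon\le\sqrt{3x/m}\le1/4$. Apply the bound to the uniform variables $F(M_i)$ and to each margin. With the stated probability, both samples satisfy
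\[
\Bigl|\frac{N(u)}{nF(u)}-1\Bigr|\le\epsilon,\qquad\Bigl|\frac{\Gamma_j(u)}u-1\Bigr|\le\eta\qquad(t\le u\le1,\ 1\le j\le d).
\]
On this event $\hat N(t/2)\le N(t)\le\hat N(2t)$, which gives (a).

Next, $(1+\eta)e^{-2\eta}<1<(1-\eta)e^{2\eta}$ and $e^{2\eta}<2$. Hence $N(ue^{-2\eta})\le\hat N(u)\le N(ue^{2\eta})$ for $u\in[2t,1/2]$. Let $v\in[2t,8t]$ and $k(s)=\log F(ve^s)$. For $s\in[0,2]$ we obtain
\[
\Bigl|\log\frac{\hat N(ve^s)}{nF(ve^s)}\Bigr|\le2\epsilon+k(s+2\eta)-k(s-2\eta).
\]
As $k$ is non-decreasing, the integral of the right-hand side over $[0,2]$ is at most
\[
4\epsilon+4\eta\{k(2+2\eta)-k(-2\eta)\}\le4\epsilon+4\eta\log\frac{100t}{F(t)}=4\epsilon+4\epsilon\frac{\log(100y)}{\sqrt y}\le24\epsilon,
\]
where $y=t/F(t)\ge1$. Since $|W_\nu|\le1$ and $48\sqrt3<84$, adding the two samples gives (b).\qed

\subsection{Proof of Theorem~\ref{thm:clt}}

We first linearize the contribution of one sample. Let its tail order be $\kappa$, fix $\nu$, and write $W=W_\nu$, $\hat Z_i=\hat Z_{\nu,i}$, $\hat\omega=\hat\omega_\nu$, $v=v_n$ and $m=nF(v)$. Then $nv\ge m\to\infty$. Define
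\begin{gather*}
\omega(y)=W(\log y)y^{-\kappa-1},\qquad\phi(y)=\int_y^\infty\omega,\qquad R=\int_0^2W(s)\log\frac{\hat N(\hat ve^s)}{nF(\hat ve^s)}\dd s,\\
q(\mathbf u)=v^{-1}\E\bigl[\omega(M_1/v)\id(u_{J_1}\le M_1)\bigr],\qquad\psi(\mathbf u)=\phi(\max_ju_j/v)-q(\mathbf u).
\end{gather*}
Since $\omega$ is bounded and supported in $[1,e^2]\subset[1,8]$, we have $|q(\mathbf u)|\le Kv^{-1}F(v)\id(\min_ju_j\le8v)$. Therefore
\begin{equation}\label{eq:mom}
|\psi|\le K,\qquad\E|\psi(\bU_1)|\le KF(v),\qquad\E q(\bU_1)^2\le KF(v)^2/v .
\end{equation}

\begin{Lemma}\label{lem:lin}
We have
\[
mR=\sum_{i=1}^n\{\psi(\bU_i)-\E\psi(\bU_1)\}+\Op(\sqrt m),\qquad\sum_{i=1}^n\{m\hat Z_i-\psi(\bU_i)\}^2=\Op(m).
\]
If the sample satisfies \ref{B4}, both $\Op$ can be replaced by $\op$.
\end{Lemma}

\begin{proof}
\emph{Step 1: counts.} Put $\eta=v^{-1}\max_j\sup_{u\le10v}|\Gamma_j(u)-u|$. Doob's inequality for the martingale $(\Gamma_j(u)-u)/(1-u)$ gives $\eta=\Op((nv)^{-1/2})$. Work on the event $\eta<1$. If $M_i\le10v$, then $|\hat M_i-M_i|\le\eta v$, and otherwise $\hat M_i>9v$. Thus
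\begin{equation}\label{eq:sand}
N(v(y-\eta))\le\hat N(vy)\le N(v(y+\eta)),\qquad0\le y\le9 .
\end{equation}
By Chebyshev's inequality, regular variation and monotonicity, $N(vy)/m\parrow y^\kappa$ uniformly on $[0,10]$. By \eqref{eq:sand}, $\hat N(vy)/m\parrow y^\kappa$ uniformly on $[0,9]$.

\emph{Step 2: the logarithm and the random threshold.} Let $D(y)=\hat N(vy)-nF(vy)$. For $[y_1,y_2]\subset[0,8]$,
\[
\int_{y_1}^{y_2}|D|\le\int_{y_1}^{y_2}|N(vy)-nF(vy)|\dd y+\eta\{N(v(y_2+\eta))-N(v(y_1-\eta))\}.
\]
The first term has mean at most $K(y_2-y_1)\sqrt m$. The second equals $\eta m\{y_2^\kappa-y_1^\kappa+\op(1)\}$, and $\eta m=\Op(\sqrt m)$.

Let $I_\delta$ be the $\delta$-neighbourhood of $\{1,e,e^2\}$. Call random functions $\omega_n$ \emph{close to $\omega$} if two conditions hold. First, with probability tending to one, they are bounded by a constant and vanish outside $[1/2,8]$. Second, $\sup_{y\notin I_\delta}|\omega_n-\omega|\parrow0$ for each $\delta>0$. For such functions $\int|\omega_n-\omega||D|=\op(\sqrt m)$. Indeed, split the integral at $I_\delta$, use the preceding bound, and let $n\to\infty$ and then $\delta\downarrow0$.

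By the mean value theorem, $mR=\int\omega_nD$ with $\omega_n(y)=W(\log(vy/\hat v))\,m/\{yN^\dagger(y)\}$, where $N^\dagger(y)$ lies between $\hat N(vy)$ and $nF(vy)$. By Step~1 and $\hat v/v\parrow1$, these functions are close to $\omega$. Hence
\begin{equation}\label{eq:step2}
mR=\int\omega D+\op(\sqrt m)=\sum_i\phi(\hat M_i/v)-n\E\phi(M_1/v)+\op(\sqrt m).
\end{equation}

\emph{Step 3: the ranks.} Let $\mathcal B_\delta$ be the set of $i$ such that $M_i\le10v$ and either $M_i-\tilde M_i\le\delta v$ or $M_i/v\in I_\delta$. Put $\pi_\delta=|\mathcal B_\delta|/(nv)$. Always $|\mathcal B_\delta|\le N(10v)=\Op(m)$, so $\pi_\delta=\Op(1)$. Under \ref{B4}, the Lipschitz property of $F$ gives
\begin{equation}\label{eq:pi}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\E\pi_\delta=0 .
\end{equation}
Suppose $2\eta<\delta$ and consider
\[
\phi(\hat M_i/v)-\phi(M_i/v)+\omega(M_i/v)\{\Gamma_{J_i}(M_i)-M_i\}/v .
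\]
This vanishes if $M_i>10v$, and is at most $K\eta$ in absolute value if $i\in\mathcal B_\delta$. For the remaining $i$ we have $\hat J_i=J_i$, and $\omega$ is Lipschitz between $M_i/v$ and $\hat M_i/v$, so the bound improves to $K\eta^2$. The sum over $i$ is thus bounded by
\[
K\eta|\mathcal B_\delta|+K\eta^2N(10v)\le K\eta\sqrt{nv\,N(10v)\,\pi_\delta}+\Op(1)=\Op(\sqrt m)\sqrt{\pi_\delta}+\Op(1),
\]
with $\Op$ terms free of $\delta$.

The sum of the linear terms is $(nv)^{-1}\sum_{i,k}g_{ik}$, where $g_{ik}=\omega(M_i/v)\{\id(U_{kJ_i}\le M_i)-M_i\}$. The terms with $i=k$ contribute $\Op(m/(nv))=\Op(1)$. For $i\ne k$,
\[
\E[g_{ik}\mid\bU_i]=0,\qquad\E[g_{ik}\mid\bU_k]=v\{q(\bU_k)-\E q(\bU_1)\},\qquad\E g_{ik}^2\le KvF(v).
\]
The degenerate part of the Hoeffding decomposition has variance at most $Kn^2vF(v)/(nv)^2\le K$. Hence $(nv)^{-1}\sum_{i,k}g_{ik}=\sum_k\{q(\bU_k)-\E q(\bU_1)\}+\Op(1)$. With \eqref{eq:step2} and \eqref{eq:pi}, this proves both claims on $mR$.

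\emph{Step 4: the standard error.} The functions $\omega^*(y)=mv\,\hat\omega(vy)$ are close to $\omega$, and
\[
m\hat Z_i=\int_{\hat M_i/v}^\infty\omega^*-\hat q_i,\qquad\hat q_i=\frac1{nv}\sum_k\omega^*(\hat M_k/v)\id(U_{i\hat J_k}\le U_{k\hat J_k}).
\]
The integral differs from $\phi(M_i/v)$ by $\op(1)$ uniformly in $i$, and both vanish if $M_i>10v$. These squared differences sum to $\op(m)$.

Let $\bar q_i=(nv)^{-1}\sum_k\omega(M_k/v)\id(U_{iJ_k}\le M_k)$. The variables $\hat q_i$, $\bar q_i$ and $q(\bU_i)$ vanish unless $\min_jU_{ij}\le10v$, an event of probability at most $10dv$. Separating $k\in\mathcal B_\delta$ from the other $k$, as in Step~3, gives $\max_i|\hat q_i-\bar q_i|\le\{K|\mathcal B_\delta|+\op(m)\}/(nv)$. Hence
\[
\sum_i(\hat q_i-\bar q_i)^2\le\Op(m)\pi_\delta+\op(m).
\]
Given $\bU_i$, the terms of $\bar q_i$ with $k\ne i$ are independent, with mean $q(\bU_i)/n$ and variance at most $KF(v)/(nv)^2$. The term $k=i$ is bounded by $K/(nv)$. Thus $\E\sum_i\{\bar q_i-q(\bU_i)\}^2\le Knv(m+1)/(nv)^2=O(1)$, which completes the proof.
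\end{proof}

For the version with known margins, take $\eta=0$ and $q=\hat q_i=0$. Step~3 is then void, and the $\op$ statements hold without \ref{B4}.

We now prove the theorem. Put $m^{(l)}=nF_l(v_n)\ge m_n$. We have $\hat T_\nu(\hat v)-T_\nu(\hat v)=R_2-R_1$. Lemma~\ref{lem:lin}, \eqref{eq:mom} and \ref{B3} give $\hat T_1(\hat v)=\Delta+\Op(m_n^{-1/2})$. Hence $\Pb(\hat p=p)\to1$.

Take $\nu=p$, and put $\zeta_i=\psi_2(\bU_i^{(2)})/m^{(2)}-\psi_1(\bU_i^{(1)})/m^{(1)}$ and $s_n^2=n\var(\zeta_1)$. Each sample either satisfies \ref{B4} or has $m^{(l)}/m_n\to\infty$. Indeed, if $\kappa_1>\kappa_2$, say, then $F_1(u)/u\to0$ and $F_2(u)/F_1(u)\to\infty$. Lemma~\ref{lem:lin} and the triangle inequality in $\mathbb R^n$ therefore yield
\[
\hat T_p(\hat v)-\vartheta_p=\sum_i(\zeta_i-\E\zeta_i)+\op(m_n^{-1/2}),\qquad\hat s_p=\Bigl(\sum_i\zeta_i^2\Bigr)^{1/2}+\op(m_n^{-1/2}).
\]
By \eqref{eq:mom}, $|\zeta_i|\le K/m_n$ and $\E|\zeta_i|\le K/n$. So $s_n^2\le K/m_n$, and $\sum_i\zeta_i^2$ has mean $s_n^2+O(1/n)$ and variance $O(m_n^{-3})$. Since $m_n/n\to0$,
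\begin{equation}\label{eq:sn}
m_n(\hat s_p^2-s_n^2)\parrow0 .
\end{equation}

If $\Delta=0$, then \ref{B5} and \eqref{eq:sn} give $\liminf m_ns_n^2>0$. If $\kappa_1>\kappa_2$, then by \eqref{eq:mom} the second sample and $q_1$ are negligible. In that case $m_ns_n^2\to\int\phi^2\dd(y^{\kappa_1})>0$, with $\phi$ that of the first sample. By Fubini's theorem this is the limit in \eqref{eq:V}. The case $\kappa_1<\kappa_2$ is symmetric.

In all cases $\sup|\zeta_i|/s_n\to0$, so the Lindeberg theorem gives $\{\hat T_p(\hat v)-\vartheta_p\}/\hat s_p\darrow\mathcal N(0,1)$. The delta method gives \eqref{eq:clt}.\qed

\begin{proof}[Proof of Remark~\ref{rem:cond}]
By \eqref{eq:sn}, it suffices to show $\liminf m_ns_n^2>0$. Here $\omega\ge0$, and $\phi$ is the same for both samples.

(a) Write $\phi_l=\phi(M_1^{(l)}/v)$. The $q_l$ are zero or negligible by \eqref{eq:mom}, so
\[
m_ns_n^2=F_*(v)\,\E\{\phi_2/F_2(v)-\phi_1/F_1(v)\}^2+o(1),\qquad\E\phi_l^2\sim F_l(v)\int\phi^2\dd(y^\kappa).
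\]
If $\theta\ne0$, the triangle inequality in $L^2$ gives the claim. If $\theta=0$, we may replace $F_2(v)$ by $F_1(v)$. Then $\E|\phi_2-\phi_1|=\int\omega(y)(F_1+F_2-2H)(vy)\dd y\ge F_1(v)/K$, while $\Pb(\phi_1\ne\phi_2)\le KF_1(v)$. The Cauchy--Schwarz inequality gives the claim.

(b) In the first sample, write $q(\mathbf u)=\sum_jq^{[j]}(u_j)$, where $q^{[j]}(u)=v^{-1}\E[\omega(M_1/v)\id(J_1=j,\,u\le M_1)]$ is non-negative and non-increasing. For $y=e^2(1+\lambda_1)/2$, we have $\sum_jq^{[j]}(vy)\to\lambda_1\phi(y)>0$. So $q^{[j]}(vy)\ge1/K$ for some $j$. Then $\psi(\bU_1)\le-1/K$ on $\{U_{1j}\le vy,\ M_1>e^2v\}$, which has probability at least $vy-F_1(e^2v)\sim e^2v(1-\lambda_1)/2$. With \eqref{eq:mom}, $\var(\psi(\bU_1))\ge v/K$. Independence of the samples completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

(I) Apply Theorem~\ref{thm:dev} with $t=t_n$ and $m=r_n^{-2}$, and put $\epsilon=\sqrt{3x}\,r_n\le\sqrt3/K_\beta$. Choose $K_\beta\ge(1+4^\beta)A$ so large that $\epsilon\le1/4$ and $(1+\epsilon)4^{-\beta}<1\le(1-\epsilon)4^\beta$. Part (a) gives $\hat t\in[t_n/2,2t_n]$. Hence $\hat v\in[2t_n,8t_n]$ and $A\sqrt x\,r_n\le\hat\tau\le4^\beta A\sqrt x\,r_n$.

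Since $e^2\hat v\le60t_n$, part (b) and \eqref{eq:class} give $|\hat T_1(\hat v)-\Delta|\le A\sqrt x\,r_n$. If $\Delta=0$, the same bound holds for $|\hat T_0(\hat v)-\theta|$, and $\hat p=0$. If $|\Delta|>K_\beta\sqrt x\,r_n$, then $\hat p=1$ and $\hat T_1(\hat v)$ has the sign of $\Delta$. The claim follows from the Lipschitz property of $h_1$ and $h_2$.

(II) We may assume that the set in \eqref{eq:oracle} is non-empty. Choose $t_*\le2^{-10}$ with $nF_*(t_*)=48x$. Apply Theorem~\ref{thm:dev} at $t_*$ and at all dyadic $t\in[t_*,2^{-7}]$. These are at most $\log_2n$ points.

On the resulting event $\hat N_*(t_*/2)\le60x$, so every $t\in\mathcal T$ exceeds $t_*$. For such $t$ we have $\hat N_*(t/2)\le\frac54nF_*(t)$. Hence $|\hat T_\nu(2t)-T_\nu(2t)|\le\hat\sigma(t)$, and so $\hat B_\nu(t)\le2b_\nu(t)$. If $\check t$ is the minimizer and $t\in\mathcal T$, then
\[
|\check T_\nu-\hat T_\nu(2t)|\le\hat B_\nu(t\vee\check t)+\hat\sigma(t)+\hat\sigma(\check t)\le2\{\hat B_\nu(t)+\hat\sigma(t)\}.
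\]
Thus $|\check T_\nu-\vartheta_\nu|\le5b_\nu(t)+3\hat\sigma(t)$. Given $u$ as in \eqref{eq:oracle}, take the dyadic $t\in[4u,8u)$. Part (a) at $t/4$ gives $\hat N_*(t/2)\ge\frac34nF_*(u)>60x$. So $t\in\mathcal T$, and \eqref{eq:oracle} follows since $282\sqrt{4/3}<326$.

Finally, for $x=2\log\log n$ and $u=t_{n/\log\log n}$, both terms in \eqref{eq:oracle} are $O(r_{n/\log\log n})$. This rate is polynomial, hence $o(\hat\tau)$. So $p$ is identified with probability tending to one, and the last claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need copulas with a prescribed diagonal. Let $0<f<1$ on $(0,u_0]$ and $F(u)=\int_0^uf$. Let $C[F]$ be the sum of the following mutually singular measures on $[0,1]^d$:
\begin{itemize}
\item mass $f(u)\dd u$ at the points $(u,\dots,u)$, $u\le u_0$;
\item for each $j$, mass $\{1-f(u)\}\dd u$ with $j$th coordinate $u\le u_0$ and the other coordinates uniform on $(u_0,1]^{d-1}$;
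\item the remaining mass $\pi_0=1-du_0+(d-1)F(u_0)\ge1/2$, uniform on $(u_0,1]^d$.
\end{itemize}

\begin{Lemma}\label{lem:cop}
The measure $C[F]$ is a copula with diagonal $F$ on $(0,u_0]$. Let $f+g_1$ and $f+g_2$ also take values in $(0,1)$, and let $\Lambda_1,\Lambda_2$ be the densities of the corresponding copulas with respect to $C[F]$. Then, under $C[F]$,
\begin{equation}\label{eq:chi}
\E[(\Lambda_1-1)(\Lambda_2-1)]=\int\frac{g_1g_2}{f}+d\int\frac{g_1g_2}{1-f}+\frac{(d-1)^2}{\pi_0}\int g_1\int g_2 .
\end{equation}
\end{Lemma}

\begin{proof}
Each margin has density $f+(1-f)=1$ on $(0,u_0]$ and a constant density on $(u_0,1]$, so it is uniform. Only the first part charges $[0,u_0]^d$. On the three parts, $\Lambda_k-1$ equals $g_k/f$, $-g_k/(1-f)$ and $(d-1)\int g_k/\pi_0$, respectively.
\end{proof}

If $f$ is bounded away from $1$, it follows that the $\chi^2$-divergence is
\begin{equation}\label{eq:chi2}
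\E(\Lambda_1-1)^2=\int\frac{g_1^2}{f}+O\Bigl(\int g_1^2\Bigr)\le K\int\frac{g_1^2}f .
\end{equation}

Let $F$ be regular, $s_1(y)=y_+$ and $s_0(y)=y_+\wedge1$. For small $t,\epsilon>0$, put
\begin{equation}\label{eq:pert}
F^{[\nu]}(u)=F(u)\exp\{-\epsilon s_\nu(\log(t/u))\}.
\end{equation}
On $(0,t]$ we have $F(u)\le2uf(u)$. Thus the derivative of $F^{[\nu]}$ satisfies $0<f^{[\nu]}\le(1+2\epsilon)f<1$ and
\begin{equation}\label{eq:dens}
|f^{[\nu]}(u)/f(u)-1|\le\epsilon\{2+s_\nu(\log(t/u))\}\id(u\le t).
\end{equation}
Also $\log(t/u)\le2\log\{F(t)/F(u)\}$ for $u\le t$. By \eqref{eq:chi2}, the $\chi^2$-divergence of $C[F^{[\nu]}]$ from $C[F]$ is at most
\begin{equation}\label{eq:chib}
K\epsilon^2F(t)\int_0^1(2-2\log y)^2\dd y\le K\epsilon^2F(t).
\end{equation}

(I) and (II). Let $C^\circ=C[F_1]\otimes C[F_2]$, $t=t_n$ and $\epsilon=\delta r_n=\delta Lt^\beta$. Obtain $C^{[\nu]}$ by applying \eqref{eq:pert} to one diagonal with $F_l(t)=F_*(t)$. This leaves $F_*(t)$, and hence $r_n$, unchanged. Observe that
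\[
|s_1(\log(t/u))-\log(t/u)|\le\beta^{-1}(u/t)^\beta,\qquad|s_0(\log(t/u))-1|\le e^\beta(u/t)^\beta .
\]
So $C^{[\nu]}\in\mathcal P(\beta,L)$ for small $\delta$. Under $C^{[1]}$, the parameter $\Delta$ is shifted by $\pm\epsilon$. Under $C^{[0]}$, it is unchanged and $\theta$ is shifted by $\pm\epsilon$.

By \eqref{eq:chib}, the $\chi^2$-divergence for $n$ observations is at most $e^{K\delta^2}-1$. For small $\delta$ the total variation distance is thus at most $1/3$. Any estimator then errs by at least half the difference of the two values of $\xi_w$, with probability at least $1/3$, under one of the two copulas. Take $C'=C^{[p]}$ for (I). For (II), take $C'=C^{[1]}$, under which $|\xi_w|\ge w$.

(III) Take $F_1=F_2=F$ with $F(u)=u^\kappa/2$. Let $\beta_1,\dots,\beta_I$ be $I=\lfloor\sqrt{\log n}\rfloor$ equally spaced points from $\beta_-$ to $\beta_+$. Let $t_{(j)}$ solve $nF(t)L^2t^{2\beta_j}=\log\log n$, and put $\epsilon_j=\delta Lt_{(j)}^{\beta_j}$. Perturb $F_1$ by \eqref{eq:pert} with $\nu=0$, $t=t_{(j)}$ and $\epsilon=\epsilon_j$. For small $\delta$ and large $n$, this gives a copula in $\mathcal P_\kappa(\beta_j,L)$ with $\theta=\epsilon_j$. Let $\Lambda_j$ be its density with respect to $C^\circ$. By \eqref{eq:chi} and \eqref{eq:dens},
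\[
n\,|\E(\Lambda_j-1)(\Lambda_k-1)|\le Kn\epsilon_j\epsilon_kF(t_{(j)}\wedge t_{(k)})=K\delta^2\Bigl(\frac{t_{(j)}\wedge t_{(k)}}{t_{(j)}\vee t_{(k)}}\Bigr)^{\kappa/2}\log\log n .
\]
For $j\ne k$ the ratio is at most $\exp(-\sqrt{\log n}/K)$. Hence the uniform mixture of the $I$ laws of the sample has $\chi^2$-divergence at most $I^{-1}(\log n)^{K\delta^2}+o(1)$ from the law under $C^\circ$. This tends to $0$ for small $\delta$.

Write $a_n(\beta)=(\log\log n/n)^{\beta/(2\beta+\kappa)}$, which decreases in $\beta$. For small $\delta'$ and large $n$, we have $wh_2(\epsilon_j)>2\delta'a_n(\beta_j)$ for all $j$. On the event $|\xi_n^*|\le\delta'a_n(\beta_+)$, the error under the $j$th copula exceeds $\delta'a_n(\beta_j)$. Off this event, the error under $C^\circ$ exceeds $\delta'a_n(\beta_+)$. The probability of the event under the mixture and that of its complement under $C^\circ$ sum to $1-o(1)$, which proves (III).\qed

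For Remark~\ref{rem:single}, apply \eqref{eq:pert} to both diagonals with $\nu=1$, $t=n^{-2}$ and a small fixed $\epsilon$. Both tail orders rise by $\epsilon$. By \eqref{eq:chib}, the divergence for $n$ observations is $O(1/n)$.

\subsection{Proof of Theorem~\ref{thm:test}}

Write $v=v_n$, $m=nG(v)\to\infty$, $c=c(\kappa)$ and $\varphi(y)=(1-y^\beta)_+$. Direct calculation gives
\begin{gather*}
\sigma^2:=2\int\varphi^2\dd(y^\kappa)=\frac{4\beta^2}{(\kappa+\beta)(\kappa+2\beta)},\qquad B:=\frac{\beta\sqrt c}{\kappa+2\beta}=\frac{\sigma z\kappa}{4\beta},\\
\sqrt m\,Lv^\beta=\sqrt c,\qquad\sqrt m\,\rho_n=\frac{2z}\sigma,\qquad\frac{\beta\sqrt m\,\rho_n}{\kappa+\beta}=2B+z\sigma .
\end{gather*}

(I) It suffices to consider an arbitrary sequence of copulas in $\mathcal Q(\theta_n)$. The variable $(N_1+N_2)(vy)/2$ has mean $nG(vy)$ and variance at most $nG(vy)$. The proof of \eqref{eq:sand} uses only that the margins are uniform, and works on any bounded range of $y$. Hence $\bar N(vy)/m\parrow y^\kappa$ locally uniformly. It follows in turn that $\bar t/v\parrow c^{-1/(\kappa+2\beta)}$, $\hat\kappa\parrow\kappa$ and $\bar y:=\bar v/v\parrow1$. Moreover,
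\[
\frac1m\sum_{l,i}(Y_i^{(l)})^2=\frac2m\int_0^1\bar N(\bar vy)\dd(-\varphi^2)(y)\parrow\sigma^2 .
\]
So the test rejects when $S/\sqrt m>z_0\sigma+B+\op(1)$, where its numerator is
\[
S=\bar y^{-\beta}\int_0^{\bar y}(\hat N_2-\hat N_1)(vy)\dd(y^\beta).
\]

We first remove the ranks. With $\eta$ as in \eqref{eq:sand}, each sample satisfies
\begin{align*}
\int_0^2|\hat N-N|(vy)\dd(y^\beta)&\le\sum_{i:M_i\le3v}|(\hat M_i/v)^\beta-(M_i/v)^\beta|\\
&\le K\eta\sum_{i:M_i\le3v}\{1+(M_i/v)^{\beta-1}\}.
\end{align*}
The law of $M_i$ on $(0,u_0]$ is dominated by $2\dd G$, and $\kappa+\beta-1>0$. By Karamata's theorem the last sum has mean $O(m)$. The bound is thus $\Op(m/\sqrt{nv})=\op(\sqrt m)$, because $G(v)/v\to0$.

Next, $\E|N(vy)-nF(vy)|\le K\sqrt m$ for $y\le2$. So $\bar y$ may be replaced by $1$ in the centred part of $S$, at a cost of $\op(\sqrt m)$. Since $F_2-F_1=2G\tanh(\alpha/2)$, we obtain
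\[
S=\mu+S_0+\op(\sqrt m),\qquad\mu=2n\int_0^1G(\bar vy)\tanh\frac{\alpha(\bar vy)}2\dd(y^\beta).
\]
Here $S_0$ is the centred sum of the bounded iid variables $\varphi(M_i^{(2)}/v)-\varphi(M_i^{(1)}/v)$. As $\varphi\ge0$, its variance is at most $2n\int\varphi^2(u/v)\dd G(u)\sim\sigma^2m$. Every subsequence therefore has a further subsequence along which $S_0/\sqrt m\darrow\mathcal N(0,\tilde\sigma^2)$ with $0\le\tilde\sigma\le\sigma$.

If $\theta_n\le0$, then $\alpha(u)\le Lu^\beta$, and $\mu/\sqrt m\le B+\op(1)$. If $\theta_n\ge\rho_n$, then $2\tanh(\alpha(u)/2)\ge\rho_n-Lu^\beta-O(\rho_n^3)$ for $u\le2v$. In that case $\mu/\sqrt m\ge B+z\sigma+\op(1)$. Since $z_0,z_1>0$, the two error probabilities are asymptotically at most $\Phi(-z_0)=a_0$ and $\Phi(-z_1)=a_1$.

(II) Put $\rho=(1-\epsilon)\rho_n$, $\tilde v=(1-\epsilon)^{1/\beta}v$ and $g=G'$. On $(0,u_0]$ define
\[
D_0(u)=G(u)(\rho-2Lu^\beta),\qquad D(u)=\sup_{0<s\le u}D_0(s),\qquad\gamma=D/G .
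\]
Then $(\rho-2Lu^\beta)_+\le\gamma(u)\le\rho$. So $\alpha_0=(\rho-\gamma)/2$ and $\alpha_1=(\rho+\gamma)/2$ satisfy $0\le\alpha_0=\rho-\alpha_1\le Lu^\beta$. For $j=0,1$, let
\[
F_{1,j}=G\{1-\tanh(\alpha_j/2)\},\qquad F_{2,j}=G\{1+\tanh(\alpha_j/2)\}.
\]
The function $D$ is absolutely continuous, with $0\le D'\le(D_0')_+\le\rho g$ almost everywhere. Hence $|G\gamma'|=|D'-g\gamma|\le\rho g$, and the derivatives satisfy $f_{l,j}=g\{1+O(\rho)\}$ uniformly. For large $n$, the copulas $P_j=C[F_{1,j}]\otimes C[F_{2,j}]$ are thus well defined, with $P_0\in\mathcal Q(0)$ and $P_1\in\mathcal Q(\rho)$. The density $\Lambda=\mathrm dP_1/\mathrm dP_0$ equals $1+O(\rho)$ uniformly.

It remains to compute the divergence. We have
\[
\frac{D_0'(u)}{\rho g(u)}=1-\frac{\kappa}{\kappa+\beta}\Bigl(\frac u{\tilde v}\Bigr)^\beta\Bigl\{1+\frac{\beta G(u)}{ug(u)}\Bigr\}.
\]
This is negative when $(u/\tilde v)^\beta\ge(\kappa+\beta)/\kappa$. For smaller $u$ it equals $1-(u/\tilde v)^\beta+o(1)$ uniformly. So $D'/(\rho g)=\varphi(u/\tilde v)+o(1)$ uniformly, and $D'=0$ beyond $2\tilde v$. Consequently
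\[
\int\frac{(D')^2}{g}\sim\frac{\sigma^2}{2}\rho^2G(\tilde v).
\]

The function $k(y)=\tanh\frac{\rho+y}4-\tanh\frac{\rho-y}4$ satisfies $k(y)=y\{\frac12+O(\rho^2)\}$ and $k'(y)=\frac12+O(\rho^2)$ on $[0,\rho]$. Therefore
\[
f_{2,1}-f_{2,0}=f_{1,0}-f_{1,1}=\{Gk(\gamma)\}'=\tfrac12D'+O(\rho^2)(D'+g\gamma).
\]
Hardy's inequality in the variable $G(u)$ gives $\int\gamma^2g\le4\int(D')^2/g$. So the last term is negligible relative to $D'$ in $L^2(\mathrm du/g)$. The $O$-term in \eqref{eq:chi2} is negligible too, because $g(0+)=0$ and $D'$ is supported in $(0,2\tilde v]$. Adding the two independent samples,
\[
n\,\E_{P_0}(\Lambda-1)^2\sim\frac n2\int\frac{(D')^2}g\sim\frac{\sigma^2}4\,n\rho^2G(\tilde v)\to(1-\epsilon)^{2+\kappa/\beta}z^2=:\tilde z^2 .
\]
Since $\sup|\Lambda-1|\to0$, a Taylor expansion and the Lindeberg theorem show that the log-likelihood ratio of the sample converges under $P_0$ to $\mathcal N(-\tilde z^2/2,\tilde z^2)$. By the Neyman--Pearson lemma and Le Cam's third lemma, any test of asymptotic level $a_0$ under $P_0$ accepts under $P_1$ with probability at least $\Phi(z_0-\tilde z)-o(1)$. As $\tilde z<z$, we have $\Phi(z_0-\tilde z)>a_1$.\qed

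\subsection{Illustration of Theorems~\ref{thm:clt} and~\ref{thm:upper}}\label{app:ex}

\emph{Vanishing tail order parameters.} Let $C_1$ be the bivariate Gaussian copula with correlation $\varrho\in(0,1)$. Then $F_1(u)\sim Ku^\kappa\{\log(1/u)\}^{-\varrho/(1+\varrho)}$ with $\kappa=2/(1+\varrho)$ \citep{HJ}. Let $C_2(u,v)=aC_1(u,v)+(1-a)uv$ with $0<a<1$. Here $\lambda_1=\lambda_2=0$, so Theorem~5 of KKY does not apply. However, \eqref{eq:class} holds with $\Delta=0$, $\theta=\log a$ and any $\beta<2-\kappa$. By Theorem~\ref{thm:upper}(II), $\check\xi_w-\xi_w=\Op(n^{-\varrho/(1+2\varrho)+\epsilon})$ for every $\epsilon>0$.

\emph{Bias of the Hill estimator.} Let $\kappa_1>\kappa_2>1$ and $F_l(u)=u^{\kappa_l}\log(1/u)$ near $0$. Such copulas exist by Lemma~\ref{lem:cop}. The population version of the Hill estimator at threshold $u$ is
\[
\bigl\{\E[\log(u/M_1^{(l)})\mid M_1^{(l)}\le u]\bigr\}^{-1}=\frac{\kappa_l}{1+1/\{\kappa_l\log(1/u)\}} .
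\]
KKY use the same number $k$ of order statistics in both samples, which corresponds to $F_l(u)=k/n$. The difference of the two values then misses $\Delta$ by $\{1+o(1)\}\Delta/\log(n/k)$. In contrast, $b(v)=0$ for small $v$, so Theorem~\ref{thm:clt} applies with any $m_n\to\infty$ such that $m_n=o(n)$.

\emph{The bias condition of KKY.} Their (A.12), as applied in their Appendix~A.5, reads $\sqrt{m_n}\{F_l(v_n)-\lambda_lv_n^{\kappa_l}\}\to0$. It appears to allow rates faster than $r_n$, but it does not suffice for their Theorem~5(II). Take the FGM copulas with $F_1(u)=u^2$ and $F_2(u)=2u^2-2u^3+u^4$. Let $v_n=n^{-1/6}$ and $m_n=n^{2/3}$, so that (A.12) holds. With known margins, $\sqrt{m_n}\{\hat\alpha(v_n)-\alpha(v_n)\}=\Op(1)$, whereas $\sqrt{m_n}\{\alpha(v_n)-\log2\}\sim-n^{1/6}$. The stated centred limit therefore fails for $w=1$ and $h_2(y)=(-1)\vee y\wedge1$. The condition has to be imposed on the relative error, as in \ref{B3}.

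\end{document}
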